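\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assu}[thm]{Assumption}
\newtheorem{exam}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\tS}{\widetilde{\Sigma}}
\newcommand{\ts}{\widetilde{\sigma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\operatorname{Im}}
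\newcommand{\re}{\operatorname{Re}}

\title{Mutual information between the bulk components of\\ spiked sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much information the bulk components of a spiked sample covariance matrix carry about one another. For Gaussian data with dimension proportional to the sample size, the mutual information between the full lists of eigenvalues in two components has a finite limit. It equals one half of the mass of the Brownian loops that join two explicit planar sets. The outliers share no information with the rest of the spectrum in the limit. When the gap between two components closes, the limit diverges like $\frac1{72}\log(1/\mathrm{gap})$.
\end{abstract}

\section{Introduction}

The eigenvalues of a high dimensional sample covariance matrix often form several clusters. This happens, for example, when the variables fall into groups with different variances. Johnstone's spiked model \cite{J} has a single cluster and a few outliers. Ding \cite{Ding}, building on Knowles and Yin \cite{KY}, extended it to a model with $q\ge1$ \emph{bulk components} and finitely many outliers, which may lie between the components. The analysis in \cite{Ding} proceeds one component at a time, and so does the estimator proposed there for the number of spikes.

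This suggests a question. Are the components independent, and if not, how much can be learned about one of them by observing all the eigenvalues of another? The natural measure is the mutual information. Each component contains a number of eigenvalues proportional to the sample size $n$, and every eigenvalue repels every other one. It is therefore not clear that the mutual information stays bounded.

The available results concern finitely many statistics at a time. Extremal eigenvalues at different regular edges are asymptotically independent for complex Gaussian data \cite{HHN}. Outliers are asymptotically independent of the trace \cite{LHY} and of linear spectral statistics \cite{ZZPZ}, under various conditions on the spikes. Linear statistics are jointly Gaussian in the limit \cite{BS04}, and their covariance is that of a Gaussian free field; see \cite{Bor,DP} for this point of view. Such limit theorems give lower bounds on the mutual information. They give no upper bound, because they do not rule out dependence in the fine structure of the spectrum. As far as we know, the question has not been considered before.

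Our contributions are as follows.

(i). We compute the limit of the mutual information between any two families of components, and of the total correlation of all of them (Theorem \ref{thm_main}). Each component determines a compact set in the closed upper half plane. The limit is expressed through the Brownian loops that visit several of these sets.

(ii). We show that the outliers are asymptotically independent of the entire remaining spectrum in relative entropy, and hence in total variation.

(iii). We show that finitely many power sums of each component account for all but an arbitrarily small part of the dependence. The joint law of the components and the product of their marginal laws are mutually contiguous (Theorem \ref{thm_cond}).

(iv). We give explicit bounds on the limit, and we find its universal rate of divergence when two components merge (Theorem \ref{thm_size}).

The closest analogue we know of is the multi-cut regime of $\beta$-ensembles \cite{BG,Shc}. There the joint density is explicit, and the interaction between the cuts is visibly a quadratic form in linear statistics. In our model the density contains an orthogonal group integral of full rank, and we do not use it. The relation between the free field and Brownian loops that we need is due to Dub\'edat \cite{Dub}. Mutual information between regions has been studied for Gaussian fields in \cite{SF}, and its quantum counterpart for matrix quantum mechanics in \cite{Sug}.

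The main work is the upper bound. We write the data as a less noisy sample plus a short Brownian motion. We resample each component of the less noisy sample, keeping finitely many rounded statistics fixed. We then show that the Brownian motion can undo the resampling at a small cost in entropy. The argument borrows the coupling of Dyson Brownian motions from \cite{BEYY}, the use of Nash's method for this dynamics from \cite{EY}, and coupling by change of measure from \cite{ATW}. The idea that a dissipative system is controlled by finitely many modes is familiar from stochastic PDE \cite{HM}.

We treat real Gaussian data, regular edges and spikes away from their critical values. Critical spikes, the hard edge and non-Gaussian data are not covered.

Section \ref{sec_model} defines the model. Section \ref{sec_results} contains the results and examples, and Section \ref{sec_stat} some statistical consequences. Section \ref{sec_tools} collects the tools. The proofs are in Sections \ref{sec_main} and \ref{sec_rest}.

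\section{The limiting spectrum and the model}\label{sec_model}

\subsection{Deformed Marchenko--Pastur law and its hulls}

Fix $\tau\in(0,1)$, $y\in(0,\infty)\setminus\{1\}$ and a probability measure $H$ on $[\tau,\tau^{-1}]$. Let $\HH$ be the upper half plane. The deformed Marchenko--Pastur law $\rho$ is the probability measure whose Stieltjes transform $m:\HH\to\HH$ solves
\[
z=f(m(z)),\qquad f(x):=-\frac1x+y\int\frac{H(d\sigma)}{x+\sigma^{-1}}.
\]
We work with the variable $\omega=-1/m$ and with the function
\begin{equation}\label{eq_Lambda}
\Lambda(w):=y\int\frac{\sigma^2}{|w-\sigma|^2}\,H(d\sigma)\in(0,\infty].
\end{equation}
A direct computation gives $\im f(-1/w)=(1-\Lambda(w))\im w$ for $w\in\HH$, and $\frac{d}{du}f(-1/u)=1-\Lambda(u)$ for real $u\notin\operatorname{supp}H$.

\begin{assu}\label{assu_H}
There are $b_1>b_2>\dots>b_{2q}$ such that
\[
\operatorname{supp}H\subset\{u\in\R:\Lambda(u)>1\}=\bigcup_{k=1}^q(b_{2k},b_{2k-1}).
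\]
\end{assu}

This is a limiting form of the regularity condition of \cite{Ding,KY}. The points $-1/b_j$ are the critical points of $f$, and the numbers $a_j:=f(-1/b_j)$ satisfy $a_1>\dots>a_{2q}>0$. The support of $\rho$ in $(0,\infty)$ is the union of the bulk components $[a_{2k},a_{2k-1}]$; see \cite{SC}. We call
\[
K_k:=\{w:\ \im w\ge0,\ b_{2k}\le\re w\le b_{2k-1},\ \Lambda(w)\ge1\}
\]
the \emph{hull} of the $k$th component. The function $\Lambda$ is strictly decreasing in $\im w\geq0$, and it is strictly convex on real intervals that avoid $\operatorname{supp}H$. Hence $\Lambda'(b_j)\ne0$, and the upper boundary $\Gamma_k$ of $K_k$ is an analytic arc that meets $\R$ orthogonally. By \cite{SC}, the boundary values $\omega(x)=-1/m(x)$, $x\in[a_{2k},a_{2k-1}]$, parametrize $\Gamma_k$.

\subsection{Definition of the model}

Let $X$ be a $p\times n$ matrix with independent $\mathcal N(0,1/n)$ entries. Let $\tS$ be a deterministic covariance matrix with eigenvalues $\ts_1\ge\dots\ge\ts_p$ in $[\tau,\tau^{-1}]$. Put $N=p\wedge n$, and let $\mu_1>\dots>\mu_N$ be the nonzero eigenvalues of $\tS^{1/2}XX^\T\tS^{1/2}$.

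\begin{assu}\label{assu_main}
As $n\to\infty$, we have $p/n\to y$, and the empirical law of the $\ts_i$ converges to a measure $H$ that satisfies Assumption \ref{assu_H}. A fixed number $r\ge0$ of the $\ts_i$, called spikes, converge to distinct points $\theta_1,\dots,\theta_r$ with $\Lambda(\theta_j)<1$. The other $\ts_i$ stay in a fixed compact subset of $\bigcup_k(b_{2k},b_{2k-1})$.
\end{assu}

Spikes that are too weak to create an outlier are allowed; they count among the other $\ts_i$. For $k\le q$, let
\[
J_k:=\{i\le N:\ \ts_i\in(b_{2k},b_{2k-1})\}.
\]
For $j\le r$, let $J_{q+j}$ consist of the index of the $j$th spike. For large $n$ these sets partition $\{1,\dots,N\}$, and $|J_k|\asymp n$ for $k\le q$. The objects of this paper are the \emph{groups}
\[
\bmu_k:=(\mu_i)_{i\in J_k},\qquad 1\le k\le q+r.
\]
By exact separation \cite{BS99,BY12}, we have in probability
\begin{equation}\label{eq_sep}
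\max_{i\in J_k}\operatorname{dist}(\mu_i,[a_{2k},a_{2k-1}])\to0\quad(k\le q),\qquad \bmu_{q+j}\to z_j:=f(-1/\theta_j).
\end{equation}
The $z_j$ are distinct, positive and outside the bulk components. Thus $\bmu_1,\dots,\bmu_q$ list the eigenvalues in the components, and the other groups are the outliers. For $A\subset\{1,\dots,q+r\}$ we write $\bmu_A=(\bmu_k)_{k\in A}$ and $K_A=\bigcup_{k\in A,\,k\le q}K_k$.

\section{Main results and examples}\label{sec_results}

\subsection{Main results}

Let $D(\cdot\|\cdot)$ denote relative entropy. The \emph{total correlation} of random elements $\xi_1,\dots,\xi_l$ is
\[
\sI(\xi_1;\dots;\xi_l):=D\Big(\mathrm{Law}(\xi_1,\dots,\xi_l)\,\Big\|\,\bigotimes_k\mathrm{Law}(\xi_k)\Big).
\]
For $l=2$ it is the mutual information. Let $\cM$ be the Brownian loop measure in $\HH$ \cite{LW}. It is the restriction to loops in $\HH$ of
\[
\int_{\mathbb C}\int_0^\infty\frac{1}{2\pi t^2}\,\mathbf P^t_{w,w}\,dt\,d^2w,
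\]
where $\mathbf P^t_{w,w}$ is the law of a planar Brownian bridge of duration $t$ from $w$ to $w$. As a measure on unrooted, unparametrized loops it is conformally invariant. We write $\cM(K,K')$ for the mass of the loops that hit both $K$ and $K'$. We write $\mathsf n(\gamma)$ for the number of hulls $K_1,\dots,K_q$ hit by a loop $\gamma$.

\begin{thm}\label{thm_main}
Under Assumption \ref{assu_main},
\begin{equation}\label{eq_main}
\lim_{n\to\infty}\sI(\bmu_1;\dots;\bmu_{q+r})=\cI:=\frac12\int(\mathsf n(\gamma)-1)_+\,\cM(d\gamma)<\infty.
\end{equation}
Moreover, for disjoint $A,A'\subset\{1,\dots,q+r\}$,
\begin{equation}\label{eq_pair}
\lim_{n\to\infty}\sI(\bmu_A;\bmu_{A'})=\tfrac12\,\cM(K_A,K_{A'}).
\end{equation}
\end{thm}

Any two hulls are joined by a positive mass of loops, so two bulk components are never asymptotically independent. If $A$ contains only outliers, then $K_A$ is empty and the limit in (\ref{eq_pair}) is zero.

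The next theorem says where the dependence lies. Let $\PP_n$ be the joint law of the groups and $\PP_n^\otimes$ the product of their marginal laws. For $k\le q$, let $S_k^d=(\sum_{i\in J_k}\mu_i^l)_{1\le l\le d}$. We define a law $\PP_n^d$ as follows. First draw $(S_1^d,\dots,S_q^d)$ from its true joint law. Then draw the groups independently, each bulk group $\bmu_k$ from its conditional law given $S_k^d$, and each outlier from its marginal law.

\begin{thm}\label{thm_cond}
Under Assumption \ref{assu_main},
\[
\lim_{d\to\infty}\limsup_{n\to\infty}D(\PP_n\|\PP_n^d)=0.
\]
Moreover, $\PP_n$ and $\PP_n^\otimes$ are mutually contiguous.
\end{thm}

Finally we describe the size of the limit. Consider two disjoint half discs in $\overline\HH$, centred on $\R$, with radii $R_1,R_2$ and distance $\mathsf d$ between the centres. To them we attach the number
\begin{equation}\label{eq_Phi}
\Phi:=-\frac12\sum_{j\ge1}\log(1-\varrho^{2j}),\qquad\text{where }\varrho\in(0,1),\quad \varrho+\frac1\varrho=\frac{\mathsf d^2-R_1^2-R_2^2}{R_1R_2}.
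\end{equation}

\begin{thm}\label{thm_size}
(i). Suppose Assumption \ref{assu_H} holds and let $k\ne l$. Then $\frac12\cM(K_k,K_l)$ is at most the value of $\Phi$ for the half discs with diameters $[b_{2k},b_{2k-1}]$ and $[b_{2l},b_{2l-1}]$. If $H$ has atoms of masses $h_k,h_l$ at points $\sigma_k\in K_k$ and $\sigma_l\in K_l$, it is at least the value of $\Phi$ for the half discs centred at these points with radii $\sigma_k\sqrt{yh_k}$ and $\sigma_l\sqrt{yh_l}$.

(ii). Fix $H$ and let $y\uparrow y_*$. Suppose that Assumption \ref{assu_H} holds with the same $q$ for all $y<y_*$ close to $y_*$, and that exactly one of the intervals $[b_{2k+1},b_{2k}]$ shrinks to a point. Let $\mathfrak g=a_{2k}-a_{2k+1}$ be the length of the corresponding gap of $\rho$. Then
\[
\cI=\Big(\frac1{72}+o(1)\Big)\log\frac1{\mathfrak g}.
\]
\end{thm}

In (ii), the limit $n\to\infty$ is taken before the gap closes. The constant does not depend on $H$.

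\subsection{Examples}

\begin{exam}[Two variance clusters]\label{exam_two}
The following example is taken from \cite[Section 3.2]{Ding}. Let $n=2p$. Let $\tS$ have the spikes $35$ and $4$, and the eigenvalues $18$ and $1$ with multiplicity $p/2-1$ each. Then
\[
\Lambda(w)=\frac{81}{|w-18|^2}+\frac{1}{4|w-1|^2},\qquad (b_1,b_2,b_3,b_4)\approx(27.002,\ 8.982,\ 1.598,\ 0.418).
\]
Theorem \ref{thm_size}(i) gives $2.34\times10^{-4}\le\cI\le3.32\times10^{-4}$. This small number measures all the dependence among the four groups, although two of them have $p/2-1$ coordinates.
\end{exam}

\begin{exam}[Small dimensional ratio]
Let $H=\sum_kh_k\delta_{\sigma_k}$ have finitely many atoms, and let $y\to0$. The inner and outer half discs in Theorem \ref{thm_size}(i) then have asymptotically equal radii, so
\[
\lim_{n\to\infty}\sI(\bmu_k;\bmu_l)=(1+o(1))\,\frac{y^2h_kh_l\,\sigma_k^2\sigma_l^2}{2(\sigma_k-\sigma_l)^4}.
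\]
If we formally put $yh_k=yh_l=1/n$, this becomes half the square of $\sigma_k\sigma_l/(n(\sigma_k-\sigma_l)^2)$. That is the classical correlation between two sample eigenvalues in fixed dimension \cite{Law}.
\end{exam}

\section{Some statistical consequences}\label{sec_stat}

\subsection{Combining tests across components}

Suppose that each group is used for a test, with an arbitrary acceptance event $E_k$ determined by $\bmu_k$. Theorem \ref{thm_main} and Pinsker's inequality give
\[
\Big|\PP\Big(\bigcap_kE_k\Big)-\prod_k\PP(E_k)\Big|\le\sqrt{\cI/2}+o(1),
\]
uniformly over all such tests. No joint limit theorem for the test statistics is needed. In Example \ref{exam_two} the bound is below $0.013$.

\subsection{Inference on the spikes after inspecting the bulk}

One often checks a noise model on the bulk eigenvalues before making inference on the spikes. Let $E$ be any event determined by $\bmu_1,\dots,\bmu_q$ with $\liminf_n\PP(E)>0$. By (\ref{eq_pair}) and Pinsker's inequality, the total variation distance between the law of the outliers given $E$ and their unconditional law tends to zero. A procedure that uses only the outliers therefore keeps its asymptotic level after any such check.

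\section{Preliminaries}\label{sec_tools}

The letters $c,C$ denote positive constants that do not depend on $n$. An event has \emph{high probability} if its complement has probability $O(n^{-a})$ for every $a$. We write $\xi\prec\epsilon_n$ if, for every $\varepsilon>0$, $|\xi|\le n^\varepsilon\epsilon_n$ with high probability. The Euclidean norm is $|\cdot|$.

We use the following standard properties of total correlation. It is the minimum of the relative entropy of the joint law with respect to product measures. It does not increase when a function is applied to each argument. It is lower semicontinuous under convergence in law, and continuous along increasing sequences of $\sigma$-fields.

\subsection{Concentration and rigidity}

Let $s=(s_i)_{i\le N}$ be the ordered singular values of $\Sigma^{1/2}X$, where $\|\Sigma\|\le\tau^{-1}$. The singular values of a matrix are $1$-Lipschitz for the Frobenius norm. Gaussian concentration therefore gives, for Lipschitz $F$ and $a\ge1$,
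\begin{equation}\label{eq_conc}
\|F(s)-\E F(s)\|_{L^a}\le C_a\operatorname{Lip}(F)\,n^{-1/2}.
\end{equation}
In particular, in (\ref{eq_sep}) any fixed tolerance is met with high probability.

Let $\rho_n$ be the deformed Marchenko--Pastur law built from the actual dimensions and eigenvalues $\sigma_i$ of a covariance matrix. The matrix is \emph{regular} \cite[Definition 2.7]{KY} if the edges of $\rho_n$ are separated from zero and from each other, the critical points of the associated function $f$ are separated from the points $-1/\sigma_i$, and the density of $\rho_n$ is bounded below inside the support away from the edges. The density is then comparable to the square root of the distance to the nearest edge. By \cite[Theorem 3.12]{KY}, the nonzero sample eigenvalues $\lambda_i$ satisfy
\begin{equation}\label{eq_rigid}
|\lambda_i-\gamma_i|\prec n^{-2/3},\qquad\text{where } n\rho_n((\gamma_i,\infty))=i-\tfrac12.
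\end{equation}

\begin{lem}\label{lem_shift}
There is $T_0\in(0,\tau/2)$ such that the following hold for $0\le\delta\le T_0$.

(i). The matrix $\tS-\delta$ satisfies Assumption \ref{assu_main}, with $\tau/2$ in place of $\tau$ and with the same sets $J_k$. Its hulls, translated by $\delta$, are contained in the $K_k$. Its edges and outlier locations tend to $a_j$ and $z_j$ as $\delta\to0$.

(ii). After its spikes are deleted, $\tS-\delta$ is regular, uniformly in $\delta$ and in large $n$.
\end{lem}

\begin{proof}
The function (\ref{eq_Lambda}) for the shifted population, evaluated at $w-\delta$, is
\[
\Lambda_\delta(w)=y\int\frac{(\sigma-\delta)^2}{|w-\sigma|^2}H(d\sigma)\le\Lambda(w).
\]
This gives the inclusion of the hulls. Let $\Lambda_{n,\delta}(w)=n^{-1}\sum(\ts_i-\delta)^2|w-\ts_i|^{-2}$, where the sum omits the spikes. Choose compact intervals $C_k\subset(b_{2k},b_{2k-1})$ whose union contains all these $\ts_i$. By monotone convergence and compactness, $\Lambda>1$ on $C_k+\ri v_0$ for some $v_0>0$.

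As $\delta\to0$ and $n\to\infty$, both $\Lambda_\delta$ and $\Lambda_{n,\delta}$ converge to $\Lambda$ with all derivatives, locally uniformly off $\bigcup_kC_k$. They decrease in $\im w$, so they exceed $1$ on $C_k+\ri[0,v_0]$. Since $\nabla\Lambda\ne0$ on $\Gamma_k$, their level sets at height $1$ consist of $q$ arcs that converge smoothly to the $\Gamma_k$. These arcs stay away from the $C_k$, and also from $0$, because $\Lambda(0)=y\ne1$. The critical points and edges are determined by the endpoints of the arcs, and the density is $\im\omega/(\pi|\omega|^2)$. The remaining claims follow.
\end{proof}

\subsection{The Gaussian limit}

\begin{lem}\label{lem_clt}
Suppose Assumption \ref{assu_main} holds. For $k\le q$ and $g\in C_c^1(\R)$, the centred statistics $\sum_{i\in J_k}(g(\mu_i)-\E g(\mu_i))$ converge jointly in law to centred Gaussian variables $G_k(g)$ with
\begin{equation}\label{eq_cov}
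\E\, G_k(g)G_l(\tilde g)=\frac1{\pi^2}\int_{a_{2k}}^{a_{2k-1}}\!\!\int_{a_{2l}}^{a_{2l-1}}g'(x)\tilde g'(x')\log\bigg|\frac{\omega(x)-\overline{\omega(x')}}{\omega(x)-\omega(x')}\bigg|\,dx'\,dx.
\end{equation}
Jointly with them, the variables $\sqrt n(\bmu_{q+j}-\E\bmu_{q+j})$ converge to centred Gaussian variables that are independent of each other and of all the $G_k(g)$.
\end{lem}

\begin{proof}
For polynomial statistics of the whole spectrum, the first claim is \cite[Theorem 1.1]{BS04}. The covariance is written with the logarithmic kernel in \cite[(3) and (6)]{Dob}, and this kernel is unchanged under $m\mapsto-1/m$. The claim extends to $C^1_c$ functions by (\ref{eq_conc}) and polynomial approximation, and to the individual groups by (\ref{eq_sep}).

For the outliers we use the usual determinant argument \cite{BY08}. We may take $\tS$ diagonal. Put $Y=\tS^{1/2}X$. Let $Y_b$ consist of the rows of $Y$ that are not spiked, and let $\mathbf x_1,\dots,\mathbf x_r$ be the spiked rows of $X$. Let $\Theta$ be the diagonal matrix of the spikes, and put $\mathsf A_{jl}(z)=\mathbf x_j^\T(Y_b^\T Y_b-z)^{-1}\mathbf x_l$. Then
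\[
\det(Y^\T Y-z)=\det(Y_b^\T Y_b-z)\det(1+\Theta\mathsf A(z)).
\]
Let $m_b(z)=n^{-1}\operatorname{Tr}(Y_b^\T Y_b-z)^{-1}$. Uniformly near the $z_j$ and near a large circle, we have $\mathsf A=m_bI+O_\PP(n^{-1/2})$. By (\ref{eq_conc}), we also have $m_b=\bar m+O_\PP(n^{-1})$ there, for deterministic holomorphic functions $\bar m\to m$.

Integration over the circle shows that a polynomial statistic of $Y^\T Y$ differs from that of $Y_b^\T Y_b$ by a constant plus $o_\PP(1)$. Next, $1+\theta_lm(z_j)=1-\theta_l/\theta_j\ne0$ for $l\ne j$. Schur's formula therefore gives $1+\Theta_{jj}\mathsf A_{jj}(\bmu_{q+j})=O_\PP(n^{-1})$. If $\bar z_j$ is the solution of $\bar m(z)=-1/\Theta_{jj}$ near $z_j$, we obtain
\[
\sqrt n(\bmu_{q+j}-\bar z_j)=-\frac{\sqrt n\,(\mathsf A_{jj}(z_j)-m_b(z_j))}{m'(z_j)}+o_\PP(1).
\]
Given $Y_b$, the numerators are independent. By Lindeberg's theorem, their conditional laws converge in probability to the deterministic laws $\mathcal N(0,2m'(z_j))$. This proves the independence. By (\ref{eq_conc}), $\bar z_j$ may be replaced by $\E\bmu_{q+j}$.
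\end{proof}

For $k\le q$, let $\cG_k$ be the $\sigma$-field generated by the $G_k(g)$. For $k>q$, let $\cG_k$ be trivial. Put $\cG_A=\bigvee_{k\in A}\cG_k$.

\begin{lem}\label{lem_gff}
For disjoint $A,A'$ we have $\sI(\cG_A;\cG_{A'})=\frac12\cM(K_A,K_{A'})<\infty$. Moreover, $\sI(\cG_1;\dots;\cG_q)=\cI$.
\end{lem}

\begin{proof}
The kernel in (\ref{eq_cov}) is a multiple of the Green function of $\HH$. Up to a constant factor, $G_k(g)$ is thus the Dirichlet free field in $\HH$, integrated against the image of $g'(x)dx$ on $\Gamma_k$. A function of finite Dirichlet energy that is annihilated by all these measures has zero trace on $\Gamma_k$. Hence $\cG_k$ is generated by the restriction of the field to $\Gamma_k$. Polynomials $g$ already suffice for this.

Let $k\ne l$, and let $A_0\subset\{1,\dots,q\}\setminus\{k,l\}$. Given $\cG_{A_0}$, the field in $\Omega=\HH\setminus K_{A_0}$ is a Dirichlet free field plus a known function. In the Dirichlet space of $\Omega$, let $P_k$ be the orthogonal projection onto the functions that are harmonic off $\Gamma_k$. The Gaussian formula for mutual information \cite{GY} gives
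\[
\sI(\cG_k;\cG_l\mid\cG_{A_0})=-\tfrac12\log\det(1-P_kP_lP_k).
\]
Let $T_{kl}$ take a function on $\Gamma_l$, extend it harmonically to $\Omega\setminus\Gamma_l$ with zero values on $\partial\Omega$, and restrict the result to $\Gamma_k$. Since $P_ku$ is the harmonic extension of $u|_{\Gamma_k}$, the operator $P_kP_lP_k$ acts on traces as $T_{kl}T_{lk}$. The latter has a smooth kernel and maps $L^2(\Gamma_k)$ into the space of traces. The two operators therefore have the same nonzero eigenvalues, with multiplicity.

Now \cite[Proposition 2.2]{Dub} states that, for two disjoint smooth crosscuts, $-\log\det(1-T_{kl}T_{lk})$ is finite and equals the mass of the loops in $\Omega$ that hit both. Hence $\sI(\cG_k;\cG_l\mid\cG_{A_0})$ is half the mass of the loops in $\HH$ that hit $K_k$ and $K_l$ and avoid $K_{A_0}$.

By the chain rule, $\sI(\cG_A;\cG_{A'})$ is the sum of these quantities over $k\in A$ and $l\in A'$ with $k,l\le q$, where $A_0=\{j\in A:j<k\}\cup\{j\in A':j<l\}$. This sum counts once each loop that hits $K_A$ and $K_{A'}$. Finally, $\sI(\cG_1;\dots;\cG_q)=\sum_k\sI(\cG_k;\cG_{\{1,\dots,k-1\}})$, which counts a loop $(\mathsf n(\gamma)-1)_+$ times.
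\end{proof}

\subsection{Dyson Brownian motion}

Fix disjoint compact intervals $U_1,\dots,U_{q+r}\subset(0,\infty)$. We require that the interior of $U_k$ contain $[\sqrt{a_{2k}},\sqrt{a_{2k-1}}]$ for $k\le q$, and that the interior of $U_{q+j}$ contain $\sqrt{z_j}$. Fix $\ell>0$ such that these intervals are at distance at least $12\ell$ from each other and from $0$. We may decrease $T_0$ depending on these choices. Let $0<T\le T_0$. \emph{From now on, the constants $c,C$ do not depend on $T$.}

Let $\mathsf W$ be a $p\times n$ matrix of independent standard Brownian motions, independent of $X$, and put
\[
Y(t)=(\tS-T)^{1/2}X+n^{-1/2}\mathsf W(t),\qquad0\le t\le T.
\]
This is a data matrix with population covariance $\tS-(T-t)$. Let $s(t)$ be its vector of singular values and $\bar s(t)=\E s(t)$. Then $(s_i(T)^2)_i$ has the law of $(\mu_i)_i$. By \cite{Bru}, the $s_i$ stay distinct and positive, and
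\begin{equation}\label{eq_dbm}
ds_i=\frac{dB_i}{\sqrt n}+\frac1{2n}\bigg[\frac{|n-p|}{s_i}+\sum_{j\ne i}\Big(\frac1{s_i-s_j}+\frac1{s_i+s_j}\Big)\bigg]dt.
\end{equation}
Here $B$ is a standard Brownian motion in $\R^N$. It is independent of the initial $\sigma$-field $\mathcal F_0$, which contains $X$ and the auxiliary randomness used below.

\begin{lem}\label{lem_loc}
We have $\sup_t\max_i|s_i(t)-\bar s_i(t)|\prec n^{-1/2}$. For large $n$ and $i\in J_k$, we have $\operatorname{dist}(\bar s_i(t),\R\setminus U_k)\ge c$. There is a sequence $\epsilon_n\to0$ such that, for $k\le q$, $i,j\in J_k$ and $t\le T$,
\begin{equation}\label{eq_spacing}
c\,\frac{|i-j|}n-\epsilon_n\le|\bar s_i(t)-\bar s_j(t)|\le C\Big(\frac{|i-j|}n\Big)^{2/3}+\epsilon_n.
\end{equation}
If neither $i$ nor $j$ is among the first $r$ or the last $r$ elements of $J_k$, then $\epsilon_n$ can be replaced by $n^{-1/3}$.
\end{lem}

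\begin{proof}
The first claim follows from (\ref{eq_conc}) on a grid of times of mesh $n^{-10}$ and the modulus of continuity of $\mathsf W$. The second follows from Lemma \ref{lem_shift}(i), (\ref{eq_sep}) and (\ref{eq_conc}). It is uniform in $t$ because (\ref{eq_sep}) applies along every convergent sequence of shifts.

Let $\lambda_i$ be the sample eigenvalues after the spiked rows of $Y(t)$ are deleted. By interlacing, $\lambda_i\le s_i^2\le\lambda_{i-r}$. If $i$ is not among the first or last $r$ elements of $J_k$, then $\gamma_i$ and $\gamma_{i-r}$ both lie in the $k$th component. Lemma \ref{lem_shift}(ii) and (\ref{eq_rigid}) then give $|s_i^2-\gamma_i|\prec n^{-2/3}$. The square root bounds on the density yield (\ref{eq_spacing}) with error $n^{-1/3}$. By (\ref{eq_sep}) and monotonicity, the remaining $\bar s_i^2$, $i\in J_k$, are within $o(1)$ of the corresponding edges.
\end{proof}

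\section{Proof of Theorem \ref{thm_main}}\label{sec_main}

Apply Lemma \ref{lem_clt} to the centred power sums $S_k^d$, use lower semicontinuity, and let $d\to\infty$. By Lemma \ref{lem_gff},
\begin{equation}\label{eq_lower}
\liminf_n\sI(\bmu_1;\dots;\bmu_{q+r})\ge\lim_{d\to\infty}\liminf_n\sI(S_1^d;\dots;S_q^d)\ge\cI.
\end{equation}
For the upper bound, we shall construct a product measure with respect to which the law of $s(T)$ has relative entropy at most $\cI+CT+o(1)$.

\subsection{Decoupling the components}

Let $\chi_k$ be a smooth function that equals $1$ within distance $4\ell$ of $U_k$ and vanishes beyond distance $5\ell$. Put
\[
W(a,b)=\sum_{k,l}\chi_k(a)\chi_l(b)\Big(\frac1{2(a+b)}+\frac{\one_{k\ne l}}{2(a-b)}\Big),\qquad V(a)=\frac{|n-p|-1/2}{2na}\sum_k\chi_k(a).
\]
We split this smooth part of the drift into its mean and its fluctuation:
\[
\phi(t,a)=V(a)+\frac1n\sum_j\E W(a,s_j(t)),\qquad \psi(t,a)=\frac1n\sum_j\big(W(a,s_j(t))-\E W(a,s_j(t))\big).
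\]
The function $\phi(t,\cdot)$ is deterministic, bounded and Lipschitz. It has a bounded holomorphic extension to the complex $3\ell$-neighbourhood of each $U_k$. These bounds are uniform in $n$ and $t$.

Let $\Delta_i(t)=\psi(t,s_i(t))$, so that $|\Delta_i|\le C$. For each $a$, $\partial_a\psi(t,a)$ is a centred function of $s(t)$ with Lipschitz constant $Cn^{-1/2}$. Since $\sup_a|\psi|\le\int|\partial_a\psi|\,da$, inequality (\ref{eq_conc}) gives, for every $b\ge1$,
\begin{equation}\label{eq_Delta}
\big\||\Delta(t)|\big\|_{L^b}\le C_b\,n^{-1/2}.
\end{equation}

Let $\mathcal W$ be the set of $\xi\in\R^N$ that are strictly decreasing on each $J_k$. Given an adapted process $u$, consider the equation
\begin{equation}\label{eq_ctrl}
d\xi=\frac{dB}{\sqrt n}+\big(\mathbf F(t,\xi)+u\big)dt,\qquad \mathbf F_i(t,\xi)=\frac1{2n}\sum_{j\in J_k\setminus\{i\}}\frac1{\xi_i-\xi_j}+\phi(t,\xi_i)\quad(i\in J_k).
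\end{equation}
We only use processes $u$ that are bounded by an $\mathcal F_0$-measurable variable. The drift is locally Lipschitz in $\mathcal W$, so there is a unique solution until it leaves $\mathcal W$. Dyson Brownian motion with $\beta=1$ has no collisions or explosion \cite[Lemma 4.3.3]{AGZ}. By Girsanov's theorem, the solution therefore stays in $\mathcal W$.

For $u=0$ the groups evolve independently. Let $\mathsf P_T$ be the transition kernel of this evolution from time $0$ to time $T$. Girsanov's theorem and the chain rule give, for any probability measure $\alpha$ on $\mathcal W$,
\begin{equation}\label{eq_girs}
D\big(\mathrm{Law}\,\xi(T)\,\|\,\alpha\mathsf P_T\big)\le D\big(\mathrm{Law}\,\xi(0)\,\|\,\alpha\big)+\frac n2\,\E\int_0^T|u|^2dt.
\end{equation}
For $\xi,\xi'\in\mathcal W$ and $e=\xi-\xi'$, symmetrization gives
\begin{equation}\label{eq_mono}
2\sum_{i\in J_k}e_i\big(\mathbf F_i(t,\xi)-\mathbf F_i(t,\xi')\big)\le C\sum_{i\in J_k}e_i^2-\frac1n\sum_{\substack{i,j\in J_k\\ i<j}}\frac{(e_i-e_j)^2}{(\xi_i-\xi_j)(\xi'_i-\xi'_j)}.
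\end{equation}
The denominators are positive. In particular, for $u=0$ and fixed $B$, each group at time $t$ is a $C$-Lipschitz function of its initial value.

Let $\hat s$ and $\xi$ solve (\ref{eq_ctrl}) from $s(0)$, with $u=\Delta$ and $u=0$ respectively. As long as each group of $s$ stays in its interval $U_k$, equation (\ref{eq_dbm}) is the same as (\ref{eq_ctrl}) with $u=\Delta$. Hence Lemma \ref{lem_loc} and (\ref{eq_mono}) give
\begin{equation}\label{eq_hat}
\hat s=s\ \text{ on }[0,T]\text{ with high probability},\qquad|\hat s(t)-\xi(t)|\le C\int_0^t|\Delta(t')|\,dt'.
\end{equation}

\subsection{Resampling the initial condition}

Let $M$ be a large integer, and let $[x]_M$ be a nearest point to $x$ in $M^{-1}\mathbb Z\cap[-M,M]$. Let $\mathsf T_{k,l}$ be the Chebyshev polynomial of degree $l$ for the interval $U_k$, extended continuously by constants outside $U_k$. Its Lipschitz constant is at most $Cl^2$. Define
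\[
Z_k=\Big(\Big[\sum_{i\in J_k}\big(\mathsf T_{k,l}(s_i(0))-\E\mathsf T_{k,l}(s_i(0))\big)\Big]_M\Big)_{1\le l\le M}\qquad(k\le q).
\]
For an outlier group $J_k=\{i\}$, define $Z_k=[\sqrt n(s_i(0)-\bar s_i(0))]_M$.

The $Z_k$ take finitely many values. By Lemma \ref{lem_clt} for $\tS-T$, they converge jointly in law, and so their total correlation converges. By Lemma \ref{lem_gff}, the limit is at most the loop integral (\ref{eq_main}) for the hulls of $\tS-T$. These hulls are smaller than the $K_k$ up to a translation, by Lemma \ref{lem_shift}(i). Thus, for every $M$,
\begin{equation}\label{eq_Z}
\lim_n\sI(Z_1;\dots;Z_{q+r})\le\cI.
\end{equation}

Let $\alpha_k$ be the law of $s_{J_k}(0)$ and $\alpha=\bigotimes_k\alpha_k$. Given $X$, draw the groups $s'_{J_k}$ independently, each from $\alpha_k$ conditioned on the observed value of $Z_k$. Then $s'_{J_k}$ has law $\alpha_k$ and gives the same value of $Z_k$ as $s_{J_k}(0)$. The density of the law of $s'$ with respect to $\alpha$ is the ratio of the joint mass function of the $Z_k$ to the product of their marginal mass functions. Hence
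\begin{equation}\label{eq_init}
D(\mathrm{Law}\,s'\,\|\,\alpha)=\sI(Z_1;\dots;Z_{q+r}).
\end{equation}

Let $\xi'$ solve (\ref{eq_ctrl}) from $s'$, with $u=0$ and the same $B$. The following proposition is the key estimate.

\begin{prop}\label{prop_sync}
If $T_0$ is small enough, then for each $T\in(0,T_0]$,
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\ n\,\E|\xi(T/2)-\xi'(T/2)|^2=0.
\]
\end{prop}

\subsection{Proof of Proposition \ref{prop_sync}}

We treat one group $J=J_k$ at a time, and write $U=U_k$ and $e=\xi_J-\xi'_J$. For any random variable $x$,
\begin{equation}\label{eq_round}
\E(x-[x]_M)^2\le M^{-2}(1+\E x^4).
\end{equation}
For an outlier, (\ref{eq_mono}), (\ref{eq_round}) and (\ref{eq_conc}) give $n\E|e(t)|^2\le Cn\E|e(0)|^2\le CM^{-2}$. So we assume that $k\le q$.

For a fixed vector $v$ and given $B$, the variables $\langle v,\xi_J(t)\rangle$ and $\langle v,\xi'_J(t)\rangle$ are the same $C|v|$-Lipschitz function of two vectors with law $\alpha_k$. Hence (\ref{eq_conc}) gives
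\begin{equation}\label{eq_lin}
\E\langle v,e(t)\rangle^2\le C|v|^2/n.
\end{equation}
It also gives $\E\sup_t|e(t)|^4\le C\E|e(0)|^4\le C$.

The processes $\xi_J$ and $\xi'_J$ have the same law. By Lemma \ref{lem_loc}, (\ref{eq_Delta}) and (\ref{eq_hat}), the event
\[
\Xi=\big\{|\xi_i(t)-\bar s_i(t)|+|\xi'_i(t)-\bar s_i(t)|\le n^{-2/5}\ \text{for all }i\in J,\ t\le T\big\}
\]
has high probability. On $\Xi$ all the particles stay in $U$. By the Cauchy--Schwarz inequality, it suffices to estimate
\[
\cE(t):=n\,\E\big[\one_\Xi|e(t)|^2\big].
\]
So far we only know that $\cE(t)\le Cn$.

\medskip
\noindent\emph{Step 1: $\cE(t)$ is bounded for $t>0$.} Let $1\le L\le\sqrt n$ be an integer. Put each of the first $r$ and last $r$ indices of $J$ in a block of its own. Divide the remaining indices into $L$ blocks of consecutive indices, of nearly equal sizes. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on blocks.

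By (\ref{eq_spacing}), on $\Xi$ each of $\xi$ and $\xi'$ varies by at most $CL^{-2/3}$ on a block. For each of the $L$ large blocks $\cB$ we have $|\cB|\ge cn/L$ and
\[
\sum_{i,j\in\cB,\ i<j}(e_i-e_j)^2=|\cB|\sum_{i\in\cB}(e-\Pi e)_i^2.
\]
The Brownian terms cancel in $e$. Keeping only the pairs within blocks in (\ref{eq_mono}), we find that on $\Xi$
\begin{equation}\label{eq_gap}
\frac d{dt}|e|^2\le C|e|^2-cL^{1/3}\big(|e|^2-|\Pi e|^2\big).
\end{equation}
This inequality is pathwise, so we may multiply it by $\one_\Xi$ and take expectations. The function $\cE$ is absolutely continuous, by Tonelli's theorem applied to the last sum in (\ref{eq_mono}). By (\ref{eq_lin}), $n\E|\Pi e|^2\le C(L+2r)$. Hence, for almost every $t$ and all $L\le\sqrt n$,
\[
\cE'\le C\cE-cL^{1/3}(\cE-CL).
\]
Choose $L=\lfloor c_1\cE^{1/2}\rfloor$, where $c_1$ is small enough that $L\le\sqrt n$. We get $\cE'\le-c\,\cE^{7/6}$ whenever $\cE$ exceeds a large constant. Therefore
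\begin{equation}\label{eq_nash}
\cE(t)\le Ct^{-6},\qquad0<t\le T.
\end{equation}

\noindent\emph{Step 2: analytic linear statistics stay close.} Let $\|g\|_\varsigma$ be the supremum of a holomorphic function $g$ on the complex $\varsigma$-neighbourhood of $U$. Put
\[
\nu_t(g)=\sum_{i\in J}\big(g(\xi_i(t))-g(\xi_i'(t))\big).
\]
We claim that there is a random variable $\mathcal R$ such that
\begin{equation}\label{eq_analytic}
|\nu_t(g)|\le2\mathcal R\|g\|_{2\ell}\ \text{ on }\Xi\text{ for all }g\text{ and }t\le T,\qquad\E[\one_\Xi\mathcal R^2]\le C(M^{-2}+n^{-1}).
\end{equation}

We work up to the first time at which a particle of $\xi_J$ or $\xi'_J$ leaves $U$. Define the random operator
\[
(\cL_tg)(a)=\phi(t,a)g'(a)+\frac1{4n}\sum_{j\in J}\Big(\frac{g'(a)-g'(\xi_j)}{a-\xi_j}+\frac{g'(a)-g'(\xi'_j)}{a-\xi'_j}\Big).
\]
Cauchy's estimates and the maximum principle give
\begin{equation}\label{eq_loss}
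\|\cL_tg\|_{\varsigma'}\le\frac{C}{\varsigma-\varsigma'}\|g\|_\varsigma,\qquad\ell\le\varsigma'<\varsigma\le2\ell.
\end{equation}
Define the linear functional $R_t$ by
\begin{equation}\label{eq_duh}
\nu_t(g)=R_t(g)+\int_0^t\nu_{t_1}(\cL_{t_1}g)\,dt_1,
\end{equation}
and let $\mathcal R=\sup_t\sup_{\|g\|_\ell\le1}|R_t(g)|$. For deterministic $g$, It\^o's formula and symmetrization give
\[
R_t(g)=\nu_0(g)+\frac1{4n}\int_0^t\nu_{t_1}(g'')\,dt_1+\frac1{\sqrt n}\sum_{i\in J}\int_0^t\big(g'(\xi_i)-g'(\xi_i')\big)dB_i.
\]

Take first $g=(z-\cdot)^{-1}$ with $\operatorname{dist}(z,U)=\ell/2$. Then $|\nu_t(g'')|\le C\sqrt n|e|$, and the martingale has quadratic variation at most $Cn^{-1}\sup_t|e|^2$. By Doob's inequality, $\sup_t|R_t(g)-\nu_0(g)|$ has $L^2$ norm $O(n^{-1/2})$, uniformly in $z$. Cauchy's formula extends this bound to the supremum over $\|g\|_\ell\le1$.

To bound $\nu_0(g)$, recall that $\xi_J(0)$ and $\xi'_J(0)$ have the same $Z_k$. Hence $\|\nu_0(\mathsf T_{k,l})\|_{L^2}\le Cl^4/M$. This follows from (\ref{eq_round}) and (\ref{eq_conc}) for $l\le M$, and from (\ref{eq_conc}) alone for $l>M$. Also $\nu_0(1)=0$. The Chebyshev coefficients of the functions with $\|g\|_\ell\le1$ decay geometrically, uniformly in $g$. Summing over $l$ proves the bound on $\mathcal R$ in (\ref{eq_analytic}).

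We now iterate (\ref{eq_duh}), as in Ovsyannikov's proof of the Cauchy--Kovalevskaya theorem. The $j$th term is the integral of $R_{t_j}(\cL_{t_j}\cdots\cL_{t_1}g)$ over $t>t_1>\dots>t_j>0$. Apply (\ref{eq_loss}) $j$ times, with steps $\ell/j$. The term is then at most
\[
\mathcal R\,\frac{(CjT/\ell)^j}{j!}\,\|g\|_{2\ell}\le2^{-j}\mathcal R\|g\|_{2\ell},
\]
provided $T_0$ is small. The remainder after $j$ steps is at most $2n\,2^{-j}\|g\|_{2\ell}$, which tends to zero. This proves (\ref{eq_analytic}).

\medskip
\noindent\emph{Step 3: conclusion.} Now fix a large $L$ that does not depend on $n$. Divide all of $J$ into $L$ consecutive blocks of nearly equal sizes. Since $\epsilon_n\to0$, inequality (\ref{eq_gap}) holds for this partition when $n$ is large. Integrating it over $[T/4,T/2]$ and using (\ref{eq_nash}), we get
\begin{equation}\label{eq_last}
\cE(T/2)\le CT^{-6}\exp(-cL^{1/3}T)+CL^2\sup_{T/4\le t\le T/2}\max_{\cB}\E\Big[\one_\Xi\Big(\sum_{i\in\cB}e_i(t)\Big)^2\Big].
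\end{equation}

Fix $\eta\in(0,1)$, a time $t$ and a block $\cB$. Let $I$ be the convex hull of $\{\bar s_i(t):i\in\cB\}$. Consider the piecewise linear function that equals $1$ within distance $\eta$ of $I$ and $0$ beyond distance $2\eta$. Choose a real polynomial $g$ whose derivative is within $\eta$ of this function on $U$. For fixed $\eta$ these piecewise linear functions form a precompact family, so we can arrange that $\|g\|_{2\ell}\le C_\eta$.

By the mean value theorem, $\nu_t(g)=\sum_ig'(\tilde\xi_i)e_i$ with $\tilde\xi_i$ between $\xi_i$ and $\xi'_i$. By the lower bound in (\ref{eq_spacing}), at most $C\eta n$ indices outside $\cB$ have $\bar s_i(t)$ within $3\eta$ of $I$. Hence, on $\Xi$ and for large $n$, we have $\sum_i(g'(\tilde\xi_i)-\one_{i\in\cB})^2\le C\eta n$. It follows that
\[
\Big(\sum_{i\in\cB}e_i\Big)^2\le2\nu_t(g)^2+C\eta\,n|e|^2.
\]
Inserting (\ref{eq_nash}) and (\ref{eq_analytic}) into (\ref{eq_last}), we obtain
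\[
\limsup_n\cE(T/2)\le CT^{-6}\exp(-cL^{1/3}T)+CL^2\big(C_\eta^2M^{-2}+\eta T^{-6}\big).
\]
Let $M\to\infty$, then $\eta\to0$, and then $L\to\infty$. This proves the proposition. \qed

\subsection{Completion of the proof}

By Proposition \ref{prop_sync}, (\ref{eq_Delta}) and (\ref{eq_hat}), we can choose $M$ such that, for large $n$,
\begin{equation}\label{eq_half}
n\,\E|\hat s(T/2)-\xi'(T/2)|^2\le CT^2.
\end{equation}
Let $\zeta$ solve (\ref{eq_ctrl}) from $s'$, with
\[
u=0\ \text{ on }[0,T/2),\qquad u=\Delta+\frac{\hat s-\zeta}{T-t}\ \text{ on }[T/2,T).
\]
Then $\zeta(T/2)=\xi'(T/2)$. For $t\ge T/2$, (\ref{eq_mono}) gives $\frac d{dt}|\hat s-\zeta|^2\le(C-\frac2{T-t})|\hat s-\zeta|^2$. As long as the solution exists, we therefore have
\[
|\hat s(t)-\zeta(t)|\le C\,\frac{T-t}T\,|\hat s(T/2)-\xi'(T/2)|.
\]
The last factor is at most $C|s(0)-s'|+C\sqrt n$. So $u$ is bounded by an $\mathcal F_0$-measurable variable, the solution exists up to time $T$, and $\zeta(T)=\hat s(T)$. By (\ref{eq_Delta}) and (\ref{eq_half}), $n\E\int_0^T|u|^2dt\le CT$.

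The measure $\QQ=\alpha\mathsf P_T$ is a product $\bigotimes_k\QQ_k$ over the groups. Let $\widehat\PP$ be the law of $\hat s(T)$. By (\ref{eq_girs}), (\ref{eq_Z}) and (\ref{eq_init}),
\begin{equation}\label{eq_ent}
\limsup_nD(\widehat\PP\|\QQ)\le\cI+CT.
\end{equation}

It remains to replace $\widehat\PP$ by the law $\PP^s$ of $s(T)$. Let $\mathcal N_k$ be the standard Gaussian measure on $\R^{J_k}$, and put
\[
\QQ'=\bigotimes_k\big((1-n^{-1})\QQ_k+n^{-1}\mathcal N_k\big).
\]
The density of $Y(T)$ is at most $\exp(Cn^2)$ times that of a matrix with independent $\mathcal N(0,1/(\tau n))$ entries. The singular values of the latter have the explicit Laguerre density, which is at most $\exp(Cn^2\log n)$ times the standard Gaussian density. Thus $\log(d\PP^s/d\QQ')\le n^3$ for large $n$.

Let $\varphi=\max\{\log(d\PP^s/d\QQ'),-n^3\}$, so that $|\varphi|\le n^3$. By (\ref{eq_hat}) and the variational formula for relative entropy,
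\[
D(\PP^s\|\QQ')\le\int\varphi\,d\widehat\PP+o(1)\le D(\widehat\PP\|\QQ')+\log\int\exp(\varphi)\,d\QQ'+o(1)\le D(\widehat\PP\|\QQ)+o(1).
\]
In the last step we used $\QQ'\ge(1-n^{-1})^{q+r}\QQ$ and $\int\exp(\varphi)\,d\QQ'\le1+\exp(-n^3)$. Since $\QQ'$ is a product measure, (\ref{eq_ent}) gives
\[
\limsup_n\sI(\bmu_1;\dots;\bmu_{q+r})\le\cI+CT.
\]
We let $T\to0$. Together with (\ref{eq_lower}), this proves (\ref{eq_main}).

For (\ref{eq_pair}), let $A''$ be the set of the remaining groups. By the chain rule, the total correlation is a sum of five terms: $\sI(\bmu_A;\bmu_{A'})$, $\sI(\bmu_{A\cup A'};\bmu_{A''})$, and the total correlations within $A$, $A'$ and $A''$. The same identity holds for the $\cG_k$. As in (\ref{eq_lower}), the lower limit of each term is at least its Gaussian counterpart. The sum converges to the sum of the counterparts, which is finite. Hence each term converges, and Lemma \ref{lem_gff} identifies the limit. \qed

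\section{Proofs of Theorems \ref{thm_cond} and \ref{thm_size}}\label{sec_rest}

\subsection{Proof of Theorem \ref{thm_cond}}

The density $d\PP_n^d/d\PP_n^\otimes$ is the likelihood ratio of the joint law of the $S_k^d$ to the product of their marginal laws. Therefore
\[
D(\PP_n\|\PP_n^d)=\sI(\bmu_1;\dots;\bmu_{q+r})-\sI(S_1^d;\dots;S_q^d).
\]
The first claim now follows from (\ref{eq_main}) and (\ref{eq_lower}). Since $D(\PP_n\|\PP_n^\otimes)$ is bounded, $\PP_n$ is contiguous to $\PP_n^\otimes$.

For the converse, partition $\R$ by the points of $2^{-d}\mathbb Z\cap[-d,d]$, and record the cell that contains each coordinate of each $S_k^d-\E S_k^d$. Let $\mathsf r_{n,d}$ be the likelihood ratio of $\PP_n$ to $\PP_n^\otimes$ for this finite observation. The argument above and Pinsker's inequality give
\[
\limsup_n\|\PP_n-\mathsf r_{n,d}\PP_n^\otimes\|_{\mathrm{TV}}\le\varepsilon_d,\qquad\text{with }\varepsilon_d\to0.
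\]
Let $\PP_\infty$ and $\PP_\infty^\otimes$ be the joint and product laws of the Gaussian limits, and let $\mathsf r_{\infty,d}$ be the corresponding ratio. If $\PP_n(E_n)\to0$, then Lemma \ref{lem_clt} gives, for every $\delta>0$,
\[
\limsup_n\PP_n^\otimes(E_n)\le\PP_\infty^\otimes(\mathsf r_{\infty,d}\le\delta)+\varepsilon_d/\delta.
\]
The two Gaussian measures have finite relative entropy, so they are equivalent by the Feldman--H\'ajek theorem. By martingale convergence, $\mathsf r_{\infty,d}$ tends almost surely to a positive limit. Letting $d\to\infty$ and then $\delta\to0$ shows that $\PP_n^\otimes(E_n)\to0$. \qed

\subsection{Proof of Theorem \ref{thm_size}}

(i). A M\"obius map of $\HH$ sends the boundary arcs of two disjoint half discs to concentric semicircles. The ratio of their radii is the number $\varrho$ in (\ref{eq_Phi}). In polar coordinates, the coefficients of $\sin(j\arg w)$ in the free field are independent stationary Ornstein--Uhlenbeck processes in $\log|w|$, with rates $j\ge1$. The canonical correlations between the two semicircles are therefore $\varrho^j$. By the proof of Lemma \ref{lem_gff}, the loops that hit both half discs have mass $2\Phi$.

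It remains to compare the hulls with half discs. On the circle with diameter $[b_{2k},b_{2k-1}]$, each $|w-\sigma|^2$ is a positive affine function of $\re w$. Hence $\Lambda$ is a convex function of $\re w$ on this circle. It equals $1$ at both ends, so it is at most $1$ on the circle. Since $\Lambda$ is strictly decreasing in $\im w$, the hull $K_k$ lies in the half disc. In the other direction, an atom gives $\Lambda(w)\ge yh_k\sigma_k^2/|w-\sigma_k|^2$. So $K_k$ contains the half disc of radius $\sigma_k\sqrt{yh_k}$ about $\sigma_k$.

\medskip
(ii). We use the following fact several times.
\begin{itemize}
\item[(F)] The loops in $\HH$ that meet $\{|w|\le R\}$ and have diameter at least $\delta$ have finite mass, which depends only on $R/\delta$.
\end{itemize}
Indeed, those that reach $\{|w|=2R\}$ have finite mass by the computation in (i). The others are loops of diameter at least $\delta$ in a bounded set, which also have finite mass \cite{LW}. Scale invariance gives the dependence on $R/\delta$.

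We first treat two sectors $\{\arg w\le\beta\}$ and $\{\arg w\ge\pi-\beta\}$, where $0<\beta<\pi/2$. We claim that the loops in $\HH\cap\{0<\log|w|<\lambda\}$ that hit both sectors have mass $\kappa(\beta)\lambda+O(1)$ as $\lambda\to\infty$, where
\begin{equation}\label{eq_kappa}
\kappa(\beta)=\frac\pi{12}\Big(\frac1\pi-\frac2{\pi-\beta}+\frac1{\pi-2\beta}\Big).
\end{equation}
To see this, map $\HH$ to a horizontal strip by $\log w$. The Dirichlet heat trace of an interval of length $L$ is
\[
\vartheta_L(t)=\sum_{j\ge1}\exp\Big(-\frac{\pi^2j^2t}{2L^2}\Big)=-\frac12+\frac L{\sqrt{2\pi t}}\sum_{j\in\mathbb Z}\exp\Big(-\frac{2j^2L^2}t\Big).
\]
By inclusion and exclusion, the rooted loops in the strip that hit the images of both sectors have mass
\[
\int_0^\infty\frac{\vartheta_\pi(t)-2\vartheta_{\pi-\beta}(t)+\vartheta_{\pi-2\beta}(t)}{t\sqrt{2\pi t}}\,dt
\]
per unit length. The constants $-\frac12$ and the terms with $j=0$ cancel. The remaining terms of $\vartheta_L$ contribute $\sum_{j\ge1}(2\pi Lj^2)^{-1}=\pi/(12L)$, which gives (\ref{eq_kappa}). A loop that is rooted in the window $0<\log|w|<\lambda$ but leaves it must meet one of the two boundary semicircles. If it also hits both sectors, its diameter is at least a constant times the radius of that semicircle. By (F), such loops have mass $O(1)$. This proves the claim.

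Let $u_*$ be the point to which $[b_{2k+1},b_{2k}]$ shrinks. These intervals decrease as $y$ increases, so $u_*\notin\operatorname{supp}H$. Let $\Lambda_*$ be the function (\ref{eq_Lambda}) at $y=y_*$. Then $\Lambda_*(u_*)=1$ and $\Lambda_*'(u_*)=0$. For small $w=u+\ri v$, Taylor's formula gives
\[
\Lambda_*(u_*+w)=1+c_*(3u^2-v^2)+O(|w|^3),\qquad c_*=y_*\int\frac{\sigma^2\,H(d\sigma)}{(\sigma-u_*)^4}>0.
\]
Put $\epsilon^2=y_*/y-1$, and translate $u_*$ to the origin. The hulls are given by $\Lambda_*\ge1+\epsilon^2$. Hence
\[
b_{2k}-b_{2k+1}\asymp\epsilon,\qquad\mathfrak g=\int_{b_{2k+1}}^{b_{2k}}(1-\Lambda(u))\,du\asymp\epsilon^3.
\]
Given a small $\eta>0$, there is $R$ with the following property. In the annulus $R\epsilon<|w|<1/R$, each of $K_k$ and $K_{k+1}$ contains the sector of opening $\pi/3-\eta$ on its side, and is contained in the sector of opening $\pi/3+\eta$.

Consider a loop that hits both hulls. Its diameter is at least $c\epsilon$. By (F), those that meet $\{|w|\le R\epsilon\}$ have bounded mass. The two hulls lie in the half discs of part (i) at $y=y_*$, which meet only at the origin. A loop that hits both and meets $\{|w|\ge1/R\}$ thus has diameter at least $c_R>0$, and these loops have bounded mass too. The remaining loops stay in the annulus. The claim and scale invariance now give
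\[
\kappa\big(\tfrac\pi3-\eta\big)\log\frac1\epsilon-O_\eta(1)\le\cM(K_k,K_{k+1})\le\kappa\big(\tfrac\pi3+\eta\big)\log\frac1\epsilon+O_\eta(1).
\]
All other pairs of hulls stay separated, so (F) gives $\cI=\frac12\cM(K_k,K_{k+1})+O(1)$. Since $\kappa(\pi/3)=1/12$ and $\eta$ is arbitrary,
\[
\cI=\Big(\frac1{24}+o(1)\Big)\log\frac1\epsilon=\Big(\frac1{72}+o(1)\Big)\log\frac1{\mathfrak g}.
\]
This completes the proof. \qed

\end{document}
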